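# How Many Passes Does SGD Need? Minimax Risk of Shallow ReLU Networks on a Prescribed Input Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a neural tangent kernel (NTK) margin $\gamma$, both one-pass [6] and multi-pass [9] stochastic gradient descent (SGD) train shallow ReLU networks to risk $\widetilde O(1/(n\gamma^2))$. We ask whether further passes ever help. For any subset $\mathcal X$ of the unit sphere, let $D(\gamma)$ be the largest $N$ such that $N$ points of $\mathcal X$ span lines at pairwise angles at least $N\gamma^2$. We show that the minimax classification error on $\mathcal X$ is $\widetilde\Theta(D(\gamma)/n)$ once $D(\gamma)$ exceeds a constant, and that $T$ steps of SGD at polylogarithmic width give error $\widetilde O(D(\gamma)/n+1/(\gamma^2T))$. On every connected $\mathcal X$, the same bound holds for the logistic risk, and in the kernel regime its second term cannot be improved by large step sizes or by step sizes adapted to the past. Hence $\widetilde\Theta(1/(\gamma^2D(\gamma)))$ passes are necessary and sufficient. On the sphere in $\mathbb R^d$, the minimax risk is $\widetilde\Theta(\gamma^{-2+2/d}/n)$ and SGD needs $\widetilde\Theta(\gamma^{-2/d})$ passes to reach it.

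## 1 Introduction

NTK separability is a standard setting in which the optimization and generalization of ReLU networks can be analyzed together. Ji and Telgarsky [6] showed that a width polylogarithmic in the sample size $n$ suffices, and that one pass of SGD gives test error $\widetilde O(1/(n\gamma^2))$. The same rate was later proved for gradient descent (GD) with $O(n^2)$ gradient computations [8], and by Liu and Lei [9] for SGD that resamples a fixed training set, with $\widetilde O(n)$ gradient computations.

Liu and Lei motivate resampling by the empirical benefit of multiple passes. Yet their comparison table lists the same risk and the same cost for one-pass and multi-pass SGD. The rate cannot be improved when the dimension is unrestricted [13], which suggests that reusing data gains nothing under a margin condition. This leads to our question: *once the input set is fixed, do more passes lower the risk, and how many are needed?*

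We answer it up to logarithmic factors. Our contributions are as follows.

1. We determine the minimax classification error on an arbitrary input set, in terms of a packing number $D(\gamma)\lesssim\gamma^{-2}$. No constant depends on the dimension.
2. We show that multi-pass SGD attains this error at the width used in [9]. On connected sets the bound also holds for the logistic risk. It improves the rate of [6, 8, 9] by the factor $\gamma^{-2/d}$ on the sphere in $\mathbb R^d$. On the circle, the rate becomes $\widetilde O(1/(n\gamma))$.
3. We prove that step-size tuning cannot replace these passes. Every connected input set supports a distribution on logarithmically many points for which all of the first $T$ iterates have error $\widetilde\Omega(1/(\gamma^2T))$. The step sizes may be large and may depend on the sample and on the past.

Section 2 discusses related work and Section 3 fixes the setting. Section 4 states the results and Section 5 concludes. The proofs are in Appendix A.

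## 2 Related Work

**Optimization analysis.** Our localization argument is a variant of the perceptron-type analyses in [6, 10, 17], with activation changes counted from a Frobenius bound as in [1]. Large step sizes accelerate full-batch GD on separable data [5, 17, 18], so a lower bound for small steps alone would leave our question open. The $\Omega(\gamma^{-2})$ lower bounds for online methods in [4, 18] use a dimension that grows with $1/\gamma$. The closest predecessor of our lower bound is due to Shalev-Shwartz and Wexler [14]. They use a planar distribution with a rare example to show that linear SGD with the hinge loss and any constant step size needs $\Omega(1/(\gamma\epsilon))$ steps to reach error $\epsilon$. We also use rare examples. Our bound has the sharp power $\gamma^{-2}$, allows adaptive steps, and holds for ReLU networks on any prescribed connected set.

**Generalization analysis.** The bounds in [8, 9] use the Rademacher complexity of a ball around the initialization. Spectral decay is known to improve such bounds for kernel machines [16]. For the full sphere and fixed $d$, the exponent $2-2/d$ can be anticipated from the NTK spectrum [3]. Our characterization covers arbitrary sets, is uniform in $d$, and is attained by a trained finite network. Benefits of data reuse have been established for least squares [12] and single-index models [7]. Neither setting involves an NTK margin.

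## 3 Problem Setup

Let $\mathcal X\subseteq\mathbb S^{d-1}$ be a nonempty Borel set, $d\ge2$. The sample $S$ consists of $n\ge2$ independent draws from a distribution $\rho$ on $\mathcal X\times\{\pm1\}$, and $\rho_S$ is its empirical distribution. The network is

$$\Phi(\mathbf W;\mathbf x)=\sum_{j=1}^m a_j\max\{\mathbf w_j^\top\mathbf x,0\},\qquad \nabla\Phi(\mathbf W;\mathbf x):=\big(a_j\mathbb I_{[\mathbf w_j^\top\mathbf x\ge0]}\mathbf x\big)_{j\in[m]},$$

with fixed $a_j=\pm1/\sqrt m$. With the logistic loss $\ell(a)=\log(1+e^{-a})$, define

$$F(\mathbf W)=\mathbb E_\rho\,\ell(y\Phi(\mathbf W;\mathbf x)),\quad F_S(\mathbf W)=\mathbb E_{\rho_S}\ell(y\Phi(\mathbf W;\mathbf x)),\quad \mathrm{err}(\mathbf W)=\rho\big(y\Phi(\mathbf W;\mathbf x)\le0\big).$$

Since $F\ge(\log2)\,\mathrm{err}$, lower bounds on the error also apply to $F$.

**Definition 1** (Initialization)**.** The width $m$ is even. For $j\le m/2$, draw $\mathbf w_{1,j}\sim N(0,I_d)$ independently, and set $\mathbf w_{1,j+m/2}=\mathbf w_{1,j}$ and $a_{j+m/2}=-a_j$. Thus $\Phi(\mathbf W_1;\cdot)=0$.

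**Definition 2** (SGD)**.** For $t\in[T]$, draw $(\tilde{\mathbf x}_t,\tilde y_t)$ uniformly from $S$ and set

$$\mathbf W_{t+1}=\mathbf W_t+\lambda_t\tilde y_t\nabla\Phi(\mathbf W_t;\tilde{\mathbf x}_t),\qquad \lambda_t=\eta_t\,\big|\ell'(\tilde y_t\Phi(\mathbf W_t;\tilde{\mathbf x}_t))\big|.\tag{3.1}$$

The number of passes is $T/n$. *One-pass SGD* instead draws a fresh example from $\rho$ at each of $T=n$ steps. For $\kappa\ge1$, a *$\kappa$-bounded rule* chooses $\eta_t\in[0,\kappa]$, with $\eta_1\ge1/\kappa$, as any function of $\mathbf W_1$, the earlier draws and, in the fixed-sample case, $S$.

Write $\phi(\mathbf x)=\nabla\Phi(\mathbf W_1;\mathbf x)$. If $\vartheta=\angle(\mathbf x,\mathbf x')$, the NTK is

$$K(\mathbf x,\mathbf x')=\mathbb E\langle\phi(\mathbf x),\phi(\mathbf x')\rangle=\frac{(\pi-\vartheta)\cos\vartheta}{2\pi}.$$

It satisfies $|K|\le K(\mathbf x,\mathbf x)=1/2$ and is $1$-Lipschitz in $\vartheta$. Throughout, $\gamma,\delta\in(0,1/2]$.

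**Assumption 1** (NTK margin)**.** Some $g$ of norm at most one in the reproducing kernel Hilbert space of $K$ satisfies $yg(\mathbf x)\ge\gamma$ almost surely. We write $\mathcal P_\gamma$ for the set of such distributions on $\mathcal X\times\{\pm1\}$.

Let $\mathrm{dist}(\mathbf x,\mathbf x')=\arccos|\mathbf x^\top\mathbf x'|$ be the angle between lines. Points are *$h$-separated* if their pairwise distances are at least $h$.

**Definition 3** (Margin packing number)**.** For $u>0$, $D(u)$ is the largest $N\ge1$ such that $\mathcal X$ contains $N$ points that are $Nu^2$-separated.

The next assumption is used only where stated.

**Assumption 2** (Connected inputs)**.** $\mathcal X$ is connected and contains two points at distance at least $\Delta$, where $\Delta\in(0,1/100]$.

The letters $c,C$ denote universal positive constants, taken small or large enough. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide logarithms of $n,T,1/\gamma,1/\delta$ and, under Assumption 2, powers of $\Delta$. They hide no dependence on $d$.

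**Lemma 1.** *The function $D$ is nonincreasing. For $u>0$ and $a\ge1$:*

*(a) $D(u/a)\le2a^2D(u)$.*

*(b) Under Assumption 2, $D(au)\le1+4D(u)/a$ and $D(u)\ge\sqrt\Delta/(2u)$.*

*(c) If $\mathcal X=\mathbb S^{d-1}$, then $\frac12\gamma^{-2+2/d}\le D(\gamma)\le24\gamma^{-2+2/d}$.*

## 4 Main Results

We first confine the iterates to a ball, then bound the complexity of that ball on $\mathcal X$, and finally show that both resulting terms are necessary. Set

$$A=\kappa+\log(nT/\delta),\qquad R=32A/\gamma,\qquad \mathcal B=\{\mathbf W:\|\mathbf W-\mathbf W_1\|_2\le R\}.$$

### 4.1 Optimization Analysis

**Definition 4** (Initialization event)**.** For a finite set $X\subseteq\mathcal X$ and $\zeta\in(0,1)$, let $E(X,\zeta)$ be the event that, for all $\mathbf x,\mathbf x'\in X$ and $\mathbf W,\mathbf W'\in\mathcal B$,

$$\|\nabla\Phi(\mathbf W;\mathbf x)-\phi(\mathbf x)\|_2\le\zeta,\qquad\big|\langle\nabla\Phi(\mathbf W;\mathbf x),\nabla\Phi(\mathbf W';\mathbf x')\rangle-K(\mathbf x,\mathbf x')\big|\le3\zeta^2.\tag{4.1}$$

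**Lemma 2.** *Let $X$ be independent of $\mathbf W_1$ and $\delta'\in(0,1)$. If $m\ge C\big(R^2\zeta^{-6}+\zeta^{-4}\log(2|X|/\delta')\big)$, then $E(X,\zeta)$ has probability at least $1-\delta'$.*

**Theorem 3** (Localization for any order of examples)**.** *Consider finitely many examples satisfying $yg(\mathbf x)\ge\gamma$, with $g$ as in Assumption 1, and let $X$ be their inputs. On $E(X,\gamma/32)$, for every sequence of these examples and all step sizes in $[0,\kappa]$, the iterates (3.1) satisfy*

$$\mathbf W_1,\dots,\mathbf W_{T+1}\in\mathcal B,\qquad\sum_{t=1}^T\eta_t\,\ell(\tilde y_t\Phi(\mathbf W_t;\tilde{\mathbf x}_t))\le R^2.$$

### 4.2 Generalization Analysis

The analyses in [8, 9] charge the ball $\mathcal B$ a complexity of order $R^2$. The next lemma replaces this by $D(1/R)$.

**Lemma 4.** *Let $|X|\le2n$ and $s\ge4$. On $E(X,1/R)$, the class $\{\Phi(\mathbf W;\cdot):\mathbf W\in\mathcal B\}$ has an $s/2$-cover in the supremum norm on $X$ whose log-cardinality is at most $CD(s/R)\log(nR)$.*

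**Theorem 5** (Risk bounds for multi-pass SGD)**.** *Let Assumption 1 hold, $\kappa=1$, $\eta_t=\eta\in(0,1]$ and $m\ge CR^8$. With probability at least $1-3\delta$,*

$$\frac1T\sum_{t=1}^T\mathrm{err}(\mathbf W_t)\le CA^2\Big(\frac{D(\gamma)\log(nR)}{n}+\frac1{\gamma^2\eta T}\Big).\tag{4.2}$$

*If Assumption 2 also holds, then on the same event*

$$\frac1T\sum_{t=1}^TF(\mathbf W_t)\le CA^2\Big(\frac{D(\gamma)\log^2(nR/\delta)}{n\sqrt\Delta}+\frac1{\gamma^2\eta T}\Big).\tag{4.3}$$

**Remark 1.** The width is $\gamma^{-8}$ times logarithmic factors, as in [9]. That work assumes that a unit vector separates the finite-width features $\phi(\mathbf x)$. Theorem 5 holds under that assumption too, since we use Assumption 1 only to produce such a vector on the sample. Conversely, the hard distributions below have finite support. By the proof of Theorem 3, with high probability they have a finite-width separator with margin $\gamma/2$ and $(2,\infty)$-norm at most $2/(\gamma\sqrt m)$.

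### 4.3 Lower Bounds and the Number of Passes

The first term of (4.2) is necessary for every method.

**Theorem 6** (Minimax lower bound)**.** *Suppose $D(\gamma)\ge C$. For every possibly randomized learner using $n$ examples, there is $\rho\in\mathcal P_\gamma$ on which its expected classification error is at least*

$$c\min\Big\{1,\frac{D(\gamma)}{n\sqrt{\log D(\gamma)}}\Big\}.$$

The second term is necessary for SGD, however large the sample is.

**Theorem 7** (Step sizes cannot replace passes)**.** *Let Assumption 2 hold. Suppose $C\gamma^2\log^7(2\kappa T)\le\Delta$, $n\ge C\log^2(2\kappa T)$ and $m\ge CR^2/\gamma^6$.*

*(a) There is $\rho\in\mathcal P_\gamma$, supported on $O(\log(2\kappa T))$ points, such that for every $\kappa$-bounded rule, with probability at least $0.9$,*

$$\mathrm{err}(\mathbf W)\ge\frac{c\Delta}{\log^8(2\kappa T)}\min\Big\{1,\frac1{\gamma^2T}\Big\}\quad\text{for all }\mathbf W\in\{\mathbf W_1,\dots,\mathbf W_{T+1}\}.\tag{4.4}$$

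*(b) For every deterministic nonincreasing $\kappa$-bounded schedule, there is such a $\rho$ for which, with probability at least $0.9$, the bound holds on the whole convex hull of the iterates.*

*Both statements also hold for one-pass SGD.*

**Remark 2.** In the construction, each frequent point has a rare neighbor of the opposite label. To classify all points correctly, SGD must put about half of its total update weight on rare points. However, an update on a rare point moves all predictions in one direction, and uniform sampling spreads the repair over many wrong locations. Each unit of rare weight thus forces about $3/2$ units of frequent weight. The rare share stays below one half until $\widetilde\Omega(\gamma^{-2})$ rare examples have been drawn.

**Corollary 8** (Number of passes)**.** *Let the conditions of Theorem 7 hold, with $n,T\ge\gamma^{-2}$, $\kappa\le T^{O(1)}$, $\delta=1/(nT)$ and $m\ge CR^8$. Then*

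$$\inf_{\kappa\text{-bounded rules}}\ \sup_{\rho\in\mathcal P_\gamma}\ \mathbb E\Big[\frac1T\sum_{t=1}^TF(\mathbf W_t)\Big]=\widetilde\Theta\Big(\frac{D(\gamma)}n+\frac1{\gamma^2T}\Big),$$

*and the same holds for $\mathrm{err}$. Thus SGD reaches the minimax rate after $\widetilde\Theta(1/(\gamma^2D(\gamma)))$ passes and no earlier. On $\mathbb S^{d-1}$, this is $\widetilde\Theta(\gamma^{-2/d})$ passes.*

**Remark 3.** The quantity $\gamma^2D(\gamma)$ is the spacing of the packing in Definition 3, so the number of useful passes is the inverse of that spacing. For $d\ge\log(1/\gamma)$ it is constant on the sphere, which recovers the optimality statement of [9]. In every fixed dimension it is a positive power of $1/\gamma$.

The extra cost comes from uniform sampling. Combining Lemma 4 with the sampler of [14] removes it.

**Corollary 9** (Adaptive replay)**.** *Let the conditions of (4.2) hold with $\eta=1$, and choose the examples from $S$ by the Focused Online Learning sampler of [14]. For some $T=\widetilde O(n+\gamma^{-2})$, with probability at least $1-3\delta$, the median of $O(\log(n/\delta))$ randomly chosen iterate networks has classification error $\widetilde O(D(\gamma)/n)$.*

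| Work | Method | Classification error | Gradient computations |
|---|---|---|---|
| [6] | One-pass SGD | $\le\gamma^{-2}/n$ | $n$ |
| [8] | GD | $\le\gamma^{-2}/n$ | $n^2$ |
| [9] | Multi-pass SGD | $\le\gamma^{-2}/n$ | $n$ |
| Thm. 5 | Multi-pass SGD | $\le\gamma^{-2+2/d}/n$ | $n\gamma^{-2/d}$ |
| Cor. 9 | Adaptive replay and median | $\le\gamma^{-2+2/d}/n$ | $n$ |
| Thm. 6 | Any learner | $\ge\gamma^{-2+2/d}/n$ | any |
| Thm. 7 | SGD, any $\kappa$-bounded rule | $\ge\gamma^{-2}/T$ | $T$ |

Table 1: Worst-case bounds on $\mathbb S^{d-1}$ for $n,T\ge\gamma^{-2}$, up to logarithmic factors.

## 5 Conclusion

On a fixed input set, one packing number determines the minimax error under an NTK margin. On connected sets it also determines how many passes SGD needs. Appendix B lists the cases that our lower bound leaves open.

## References

[1] Z. Allen-Zhu, Y. Li, and Z. Song. A convergence theory for deep learning via over-parameterization. *ICML*, 2019.

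[2] P. L. Bartlett. The sample complexity of pattern classification with neural networks. *IEEE Transactions on Information Theory*, 44(2), 1998.

[3] A. Bietti and J. Mairal. On the inductive bias of neural tangent kernels. *NeurIPS*, 2019.

[4] A. Brutzkus, A. Globerson, E. Malach, and S. Shalev-Shwartz. SGD learns over-parameterized networks that provably generalize on linearly separable data. *ICLR*, 2018.

[5] X. Gong and A. Li. Improved convergence of large stepsize gradient descent for logistic regression. arXiv:2610.06675, 2026.

[6] Z. Ji and M. Telgarsky. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. *ICLR*, 2020.

[7] F. Kovačević, H. C. Ji, D. Wu, M. Soltanolkotabi, and M. Mondelli. Full-batch gradient descent outperforms one-pass SGD: Sample complexity separation in single-index learning. arXiv:2602.02431, 2026.

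[8] Y. Lei, P. Wang, Y. Ying, and D.-X. Zhou. Optimization and generalization of gradient descent for shallow ReLU networks with minimal width. *JMLR*, 27(34), 2026.

[9] Y. Liu and Y. Lei. Optimal risk bounds of stochastic gradient descent for shallow ReLU networks. *NeurIPS*, 2026.

[10] A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

[11] A. Panigrahi, A. Shetty, and N. Goyal. Effect of activation functions on the training of overparametrized neural nets. *ICLR*, 2020.

[12] L. Pillaud-Vivien, A. Rudi, and F. Bach. Statistical optimality of stochastic gradient descent on hard learning problems through multiple passes. *NeurIPS*, 2018.

[13] M. Schliserman and T. Koren. Tight risk bounds for gradient descent on separable data. *NeurIPS*, 2023.

[14] S. Shalev-Shwartz and Y. Wexler. Minimizing the maximal loss: How and why. *ICML*, 2016.

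[15] Z. Song. Tight worst-case bounds for the smallest eigenvalue of ReLU NTK Gram matrices. Preprint, 2026 (cited from memory).

[16] R. C. Williamson, A. J. Smola, and B. Schölkopf. Generalization performance of regularization networks and support vector machines via entropy numbers of compact operators. *IEEE Transactions on Information Theory*, 47(6), 2001.

[17] J. Wu, P. L. Bartlett, M. Telgarsky, and B. Yu. Large stepsize gradient descent for logistic loss: Non-monotonicity of the loss improves optimization efficiency. *COLT*, 2024.

[18] R. Zhang, J. Wu, L. Lin, and P. L. Bartlett. Minimax optimal convergence of gradient descent in logistic regression via large and adaptive stepsizes. arXiv:2504.04105, 2025.

[19] T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2, 2002.

## A Proofs

We call $\lambda_t$ the *weight* of step $t$ and put $\Lambda_t=\sum_{s<t}\lambda_s$. Integrating each ReLU along a segment gives

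$$\Phi(\mathbf W;\mathbf x)=\int_0^1\big\langle\nabla\Phi(\mathbf W_1+\tau(\mathbf W-\mathbf W_1);\mathbf x),\mathbf W-\mathbf W_1\big\rangle\,d\tau.\tag{A.1}$$

Since $\|\nabla\Phi\|_2\le1$, we have $|\Phi|\le R$ on $\mathcal B$. On $E(X,\zeta)$ we also have

$$|\Phi(\mathbf W;\mathbf x)-\langle\phi(\mathbf x),\mathbf W-\mathbf W_1\rangle|\le\zeta R\qquad(\mathbf W\in\mathcal B,\ \mathbf x\in X).\tag{A.2}$$

### A.1 Proofs on Optimization

*Proof of Lemma 2.* Put $u=\zeta^2/3$. A standard Gaussian lies in $[-u,u]$ with probability at most $u$. Apply Hoeffding's inequality to the $m/2$ independent neurons and take a union bound. With probability at least $1-\delta'$, for all $\mathbf x,\mathbf x'\in X$,

$$|\{j:|\mathbf w_{1,j}^\top\mathbf x|\le u\}|\le2um,\qquad|\langle\phi(\mathbf x),\phi(\mathbf x')\rangle-K(\mathbf x,\mathbf x')|\le\zeta^2.$$

For $\mathbf W\in\mathcal B$, at most $R^2/u^2\le um$ neurons have moved by more than $u$. Hence at most $\zeta^2m$ neurons change activation on a given $\mathbf x$. Each contributes $1/m$ to $\|\nabla\Phi(\mathbf W;\mathbf x)-\phi(\mathbf x)\|_2^2$ and changes the inner product in (4.1) by at most $1/m$. Both bounds follow. □

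*Proof of Theorem 3.* Let $\zeta=\gamma/32$, so that $\zeta R=A$. For any convex weights $c_i$ on the examples,

$$\Big\|\sum_ic_iy_i\phi(\mathbf x_i)\Big\|_2^2\ge\Big\|\sum_ic_iy_iK(\mathbf x_i,\cdot)\Big\|_K^2-3\zeta^2\ge\gamma^2-3\zeta^2\ge\gamma^2/4,$$

where the second step pairs with $g$. Normalizing the point of least norm in this convex hull gives a unit vector $\mathbf v$ with $y_i\langle\mathbf v,\phi(\mathbf x_i)\rangle\ge\gamma/2$ for all $i$.

Write $\mathbf U_t=\mathbf W_t-\mathbf W_1$ and $b_t=\tilde y_t\Phi(\mathbf W_t;\tilde{\mathbf x}_t)$. Assume inductively that $\mathbf W_1,\dots,\mathbf W_t\in\mathcal B$. By (4.1),

$$\|\mathbf U_{t+1}\|_2\ge\langle\mathbf v,\mathbf U_{t+1}\rangle\ge\gamma\Lambda_{t+1}/4.$$

For $s\le t$, (4.1), (A.2) and $\lambda_s\le\kappa\le A$ give

$$\|\mathbf U_{s+1}\|_2^2\le\|\mathbf U_s\|_2^2+2\lambda_s(b_s+2A)+A\lambda_s.$$

Convexity of $\ell$ gives $\lambda_sb_s\le\lambda_sA+\eta_s(\ell(A)-\ell(b_s))$. Also $\sum_s\eta_s\ell(A)\le\kappa Te^{-A}\le1$. Summing, we obtain

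$$\|\mathbf U_{t+1}\|_2^2+2\sum_{s\le t}\eta_s\ell(b_s)\le7A\Lambda_{t+1}+2\le\tfrac78R\|\mathbf U_{t+1}\|_2+2.$$

As $R\ge64$, this forces $\|\mathbf U_{t+1}\|_2\le R$, and the right side is then at most $R^2$. □

### A.2 Proofs on Generalization

*Proof of Lemma 1.* Monotonicity is immediate.

(a) Among $N=D(u/a)$ points that are $Nu^2/a^2$-separated, keep $\max\{1,\lfloor N/a^2\rfloor\}\ge N/(2a^2)$ of them.

(b) The first claim is trivial unless $a\ge4$ and $N:=D(au)\ge2$. In that case take $N$ points that are $h$-separated, where $h=Na^2u^2$, and let $k=\lfloor a/2\rfloor$. By connectedness, around each of them we can choose points of $\mathcal X$ at distances $ih/(3k)$ for $0\le i<k$. These $kN$ points are $h/(3k)$-separated, and $h/(3k)\ge kNu^2$. So $D(u)\ge kN\ge aN/4$. Similarly, for any $N$ there are $N$ points that are $\Delta/N$-separated. Hence $D(u)\ge\max\{1,\lfloor\sqrt\Delta/u\rfloor\}$.

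(c) Suppose $N\ge2$ points are $h$-separated, with $h=N\gamma^2\le\pi/2$. The open Euclidean balls of radius $h/4$ around them are disjoint and lie in the shell of radii $1\pm h/4$. Comparing volumes gives $N\le2d(4/h+1)^{d-1}\le(24/h)^{d-1}$, which implies the upper bound.

Next let $h=\gamma^{2/d}$. A cap of angular radius $h$ has normalized measure at most $\frac12\sin^{d-1}h$. The caps around a maximal $h$-separated set and its antipodes cover the sphere. So this set has at least $h^{1-d}=h/\gamma^2$ points, and $D(\gamma)\ge\lfloor h/\gamma^2\rfloor$. □

*Proof of Lemma 4.* Let $N=D(s/R)$ and $h=(N+1)s^2/R^2$. By Definition 3, a maximal $h$-separated subset of $X$ has at most $N$ points. Every point of $X$ is within angle $h$ of one of them or of its antipode. So $X$ splits into at most $2N$ groups of angular diameter at most $2h$.

Choose a representative in each group, and let $\bar{\mathbf x}$ be the representative of $\mathbf x$. By (4.1), the residual $\xi(\mathbf x)=\phi(\mathbf x)-\phi(\bar{\mathbf x})$ satisfies $\|\xi(\mathbf x)\|_2^2\le4h+12/R^2\le5h$. With $\mathbf U=\mathbf W-\mathbf W_1$, (A.2) gives

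$$|\Phi(\mathbf W;\mathbf x)-\langle\mathbf U,\phi(\bar{\mathbf x})\rangle-\langle\mathbf U,\xi(\mathbf x)\rangle|\le1\le s/4.$$

It remains to cover each linear term to accuracy $\epsilon=s/8$. Rounding the values at the representatives covers the first with at most $(4R+3)^{2N}$ functions.

For the second we use the perceptron argument of [19]. Start from $\mathbf V=0$. While some $\mathbf x\in X$ has $|\langle\mathbf U-\mathbf V,\xi(\mathbf x)\rangle|>\epsilon$, add $\pm\epsilon\xi(\mathbf x)/(5h)$ to $\mathbf V$, with the sign of that inner product. Each move lowers $\|\mathbf U-\mathbf V\|_2^2$ by at least $\epsilon^2/(5h)$. There are therefore at most $5hR^2/\epsilon^2=320(N+1)$ moves, and at most $(4n+1)^{320(N+1)}$ possible final vectors. □

The next lemma uses standard symmetrization for margin losses (see [2]). We give the proof because the cover exists only on an event involving the ghost sample.

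**Lemma 10.** *Fix $\tau\in\mathbb R$, $s\ge4$ and an odd integer $q\ge1$. Let $m\ge CR^8$ and $\delta'=\delta/(3R)$. With probability at least $1-\delta'$, every pointwise median $\Psi$ of $q$ networks with weights in $\mathcal B$ satisfies*

$$\rho(y\Psi\le\tau)\le8\rho_S(y\Psi\le\tau+s)+\epsilon,\qquad\epsilon:=C\,\frac{qD(s/R)\log(nR)+\log(1/\delta')}{n}.$$

*Proof.* Let $S'$ be an independent copy of $S$. Suppose that some $\Psi$ violates the claim. As $n\epsilon\ge8$, a Chernoff bound shows that with conditional probability at least $1/2$,

$$\rho_{S'}(y\Psi\le\tau)>4\rho_S(y\Psi\le\tau+s)+\epsilon/2.\tag{A.3}$$

It thus suffices to bound by $\delta'/2$ the probability that some $\Psi$ satisfies (A.3).

Let $X$ be the inputs of $S\cup S'$. By Lemma 2, $E(X,1/R)$ fails with probability at most $\delta'/4$. On this event, Lemma 4 gives an $s/2$-cover of the medians with log-cardinality at most $CqD(s/R)\log(nR)$. Now swap the $i$-th examples of $S$ and $S'$ with probability $1/2$, independently over $i$. This preserves the joint law, the event and the cover.

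Fix a cover element $\psi$, and mark an example if $y\psi(\mathbf x)\le\tau+s/2$. Let $N$ and $N'$ count the marks in $S$ and $S'$. The total $k=N+N'$ is unaffected by swaps. If $\psi$ approximates a function satisfying (A.3), then $N'>4N+n\epsilon/2$. Hence $k>n\epsilon/2$ and $N'-N>3k/5$. Since $N'-N$ is a sum of at most $k$ independent signs, this has probability at most $e^{-9k/50}\le e^{-0.09n\epsilon}$. A union bound over the cover finishes the proof. □

*Proof of Theorem 5.* By Lemma 2, the conclusion of Theorem 3 holds on $S$ with probability at least $1-\delta$. Condition on such $(S,\mathbf W_1)$. The variables $Y_t=\ell(\tilde y_t\Phi(\mathbf W_t;\tilde{\mathbf x}_t))/(R+1)$ lie in $[0,1]$. So their conditional expectations given the past satisfy $\mathbb E_te^{-Y_t}\le e^{-\mathbb E_tY_t/2}$. Markov's inequality for $\exp\sum_t(\mathbb E_tY_t/2-Y_t)$ gives, with probability at least $1-\delta$,

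$$\sum_{t=1}^TF_S(\mathbf W_t)\le2R^2/\eta+2(R+1)\log(1/\delta)\le3R^2/\eta.\tag{A.4}$$

Apply Lemma 10 with $q=1$ to every integer $\tau\in[-R,R]$, with $s_\tau=\max\{4,-\tau/2\}$. The total failure probability is at most $\delta$. By Lemma 1(a), $D(4/R)\le D(1/R)\le CA^2D(\gamma)$. The case $\tau=0$, the inequality $\mathbb I_{[a\le4]}\le\ell(a)/\ell(4)$ and (A.4) now give (4.2).

For (4.3), put $\omega_\tau=|\ell'(\tau-1)|\le\min\{1,e^{1-\tau}\}$. For $|a|\le R$, with sums over integers $\tau\ge-R$,

$$\ell(a)\le\sum_\tau\omega_\tau\mathbb I_{[a\le\tau]},\qquad\sum_\tau\omega_\tau\mathbb I_{[a\le\tau+s_\tau]}\le C\ell(a).$$

The first bound follows from $\ell(a)=\int_a^\infty|\ell'|$. In the second, only $\tau\ge\min\{a-4,2a\}$ contribute. So that sum is $O(e^{-a})$ for $a\ge0$ and $O(1+|a|)$ for $a<0$.

For $\tau>R$, both probabilities in Lemma 10 equal one and no error term is needed. Summing with weights $\omega_\tau$, we get for all $\mathbf W\in\mathcal B$

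$$F(\mathbf W)\le CF_S(\mathbf W)+\frac{C\log(nR/\delta)}n\sum_{|\tau|\le R}\omega_\tau D(s_\tau/R).$$

By Lemma 1(b), the last sum is at most

$$\sum_{|\tau|\le R}\omega_\tau\Big(1+\frac{4D(1/R)}{s_\tau}\Big)\le CR+CD(1/R)\log R\le\frac{CD(1/R)\log R}{\sqrt\Delta}.$$

Combining this with (A.4) proves (4.3). □

**Lemma 11** ([14, Theorem 1] with accuracy $0.49$)**.** *Suppose an online learner has cumulative $[0,1]$-valued loss at most $M$ on every sequence of $T$ examples from $S$. Let $T\ge C(M+n\log(n/\delta))$ and $q\ge C\log(n/\delta)$. Run Focused Online Learning, which passes one example to the learner per round, and draw $q$ rounds uniformly at random. With probability at least $1-\delta$, the average loss of the corresponding $q$ predictors is at most $0.49$ on every example of $S$.*

*Proof of Corollary 9.* Use the loss $\mathbb I_{[y\Phi\le4]}$. By Lemma 2 and Theorem 3, Lemma 11 applies with $M=R^2/\ell(4)$, except with probability $\delta$. For odd $q$, the median $\Psi$ then satisfies $y\Psi>4$ on all of $S$. Apply Lemma 10 with $\tau=0$ and $s=4$, followed by Lemma 1(a). □

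### A.3 Proofs of the Lower Bounds

The following eigenvalue bound is not new. The Hadamard-power method appears in [11], and we recall this form from [15]. We include a proof.

**Lemma 12.** *There is a universal $c_0\in(0,1/2]$ such that the NTK Gram matrix $G$ of any $N$ points that are $h$-separated, $0<h\le\pi/2$, satisfies $\lambda_{\min}(G)\ge c_0h/\sqrt{\log(2N)}$. Every labeling of these points has NTK margin at least $\sqrt{\lambda_{\min}(G)/N}$.*

*Proof.* With $z=\mathbf x^\top\mathbf x'$, we have

$$K=\frac z4+\frac{z\arcsin z}{2\pi}=\frac z4+\sum_{k\ge1}\beta_kz^{2k},\qquad\beta_k\ge ck^{-3/2}.$$

Every power of $z$ gives a positive semidefinite matrix. Off the diagonal, $|z|\le\cos h\le e^{-h^2/2}$. So for $k\ge k_0=\lceil h^{-2}\log(2N)\rceil$, the matrix of $z^{2k}$ dominates $I/2$ by Gershgorin's theorem. Summing gives $\lambda_{\min}(G)\ge ck_0^{-1/2}$. Finally, the kernel interpolant of labels $\mathbf y$ has squared norm $\mathbf y^\top G^{-1}\mathbf y\le N/\lambda_{\min}(G)$. □

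*Proof of Theorem 6.* Take $D=D(\gamma)$ points that are $D\gamma^2$-separated, and keep $N=\lfloor c_0D/\sqrt{\log(2D)}\rfloor\ge2$ of them. By Lemma 12, every labeling has margin at least $\gamma$. Give mass $p=1/(2\max\{n,N\})$ to each of $N-1$ points and the remaining mass to the last. Choose the labels uniformly at random. Each of the $N-1$ points is absent from $S$ with probability at least $1/2$, and is then misclassified with probability at least $1/2$. So some labeling gives expected error at least $(N-1)p/4$. □

*Proof of Theorem 7.* The proof has five steps. Let $C_0=3/c_0$, let $C_1$ be a large universal constant, and set

$$r=\lceil C_1\log(2\kappa T)\rceil,\qquad\theta_1=200C_0r^2\gamma^2,\qquad\theta_2=200C_0r^2\theta_1,$$

$$\varepsilon=4C_0r^3\theta_2/\Delta,\qquad p=10^{-6}\min\{1/(\varepsilon T),\,r^{-2}\}.$$

The condition on $\gamma$ gives $\varepsilon\le1$. In particular, $\theta_2\le\min\{\Delta/(20r),\varepsilon/6\}$.

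**Step 1: The distribution.** By Assumption 2, for every $\mathbf x\in\mathcal X$ and $\theta\in[0,\Delta/2]$, some point of $\mathcal X$ is at angle exactly $\theta$ from $\mathbf x$. Fix a base point. For $j\in[r]$, choose $\mathbf u_j$ at angle $j\Delta/(2r)$ from it, and $\mathbf u_j'$ at angle $\theta_2$ from $\mathbf u_j$. These $2r$ points are *frequent*. Give them labels $\epsilon_j$ and $-\epsilon_j$, for arbitrary signs $\epsilon_j$.

For each frequent point, choose a *rare* partner at angle $\theta_1$ and give it the opposite label. *Cluster $j$* consists of $\mathbf u_j$, $\mathbf u_j'$ and their partners. It lies within angle $2\theta_2$ of $\mathbf u_j$. Spread mass $p$ evenly over the rare points and mass $1-p$ evenly over the frequent points.

Let $X$ be the set of all $4r$ points. The $\mathbf u_j$ are $\Delta/(2r)$-separated, the frequent points are $\theta_2$-separated, and all pairwise angles in $X$ lie in $[\theta_1,2\Delta]$. Hence $K\in[0.48,0.5]$ on $X$. By Lemma 12, the squared margin is at least $c_0\theta_1/(4r)^2\ge\gamma^2$, so $\rho\in\mathcal P_\gamma$.

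Every point has mass at least $p/(2r)$, which dominates the right side of (4.4). It therefore suffices to show that some point of $X$ is misclassified.

The following five events each fail with probability at most $0.01$.

- $E(X,\gamma/32)$ holds, by Lemma 2.
- Every frequent point has empirical mass in $[1/(4r),1/r]$, by Chernoff's bound and $n\ge r^2$.
- The rare points have total empirical mass at most $100p$, by Markov's inequality.
- The number $M$ of rare draws is at most $100pT\le10^{-4}/\varepsilon$, by Markov's inequality.
- The first draw is frequent.

For one-pass SGD, replace $\rho_S$ by $\rho$ throughout. The second and third events are then automatic.

**Step 2: Correct classification forces balance.** By Theorem 3, all iterates lie in $\mathcal B$. Let $\mathbf W=\sum_t\alpha_t\mathbf W_t$ be a convex combination of them. Then

$$\mathbf W-\mathbf W_1=\sum_s\mu_s\tilde y_s\nabla\Phi(\mathbf W_s;\tilde{\mathbf x}_s),\qquad\mu_s=\lambda_s\sum_{t>s}\alpha_t\ge0.$$

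Let $\Lambda=\sum_s\mu_s$, and let $Q$ be the part of this sum that comes from rare draws. For $\mathbf W=\mathbf W_t$ we write $\Lambda_t$ and $Q_t$. By (A.1) and (4.1),

$$\Big|\Phi(\mathbf W;\mathbf x)-\sum_s\mu_s\tilde y_sK(\tilde{\mathbf x}_s,\mathbf x)\Big|\le\theta_1\Lambda\qquad(\mathbf x\in X).\tag{A.5}$$

Suppose that $X$ is partitioned into $N$ groups, each within angle $\theta\ge\theta_1$ of its center, and that the centers are $h$-separated with Gram matrix $G$. Let $B_j$ be the *signed weight* of group $j$, that is, the sum of $\mu_s\tilde y_s$ over draws from it. By (A.5) and the Lipschitz property of $K$, we have $|\Phi(\mathbf W;\mathbf x)-(GB)_j|\le3\theta\Lambda$ on group $j$. If $\Phi(\mathbf W;\cdot)$ takes both signs on every group, then $\|GB\|_\infty\le3\theta\Lambda$. Lemma 12 then gives

$$\|B\|_1\le\frac{3N\theta\Lambda}{\lambda_{\min}(G)}\le\frac{C_0N^2\theta}{h}\Lambda.$$

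First take the clusters as groups, so that $(N,\theta,h)=(r,2\theta_2,\Delta/(2r))$. This shows

$$\text{all frequent points correct}\ \Longrightarrow\ \sum_{\text{clusters }j}|B_j|\le\varepsilon\Lambda.\tag{A.6}$$

Next take each frequent point with its partner, so that $(N,\theta,h)=(2r,\theta_1,\theta_2)$. Partners have opposite labels, so $|(\Lambda-Q)-Q|\le\|B\|_1$, and the bound above is $\Lambda/50$. Since $\Lambda=0$ gives the zero function, we conclude

$$\text{all points correct}\ \Longrightarrow\ Q\ge0.49\Lambda>0.\tag{A.7}$$

**Step 3: Lucky steps carry little weight.** A time $t$ is *calm* if $\mathbf W_t$ classifies all frequent points correctly. It is *one-sided* if $\Phi(\mathbf W_t;\cdot)$ has the same strict sign on all of $X$. A *kick* is a rare draw at a calm time. A step $t\ge2$ is *lucky* if either

1. $t$ is not calm and the draw is rare, or
2. $t$ is one-sided and the draw lies in the cluster of the latest earlier kick.

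Fix a sample satisfying the two mass conditions of Step 1. Let $\pi_t$ be the conditional probability, given the past, that step $t$ is a *mistake*, meaning $\tilde y_t\Phi(\mathbf W_t;\tilde{\mathbf x}_t)\le0$. If $t$ is not calm, then $\pi_t\ge1/(4r)$. If $t$ is one-sided, then $\pi_t\ge1/4$, while each cluster has mass at most $3/r$. Thus step $t$ is lucky with conditional probability at most

$$(400rp+12/r)\pi_t\le13\pi_t/r.$$

For $t\ge2$, let $\chi_t=\min\{1,\eta_t/\Lambda_t\}$, which is determined before the draw. At a mistake we have $\lambda_t\ge\eta_t/2$, so $\log(\Lambda_{t+1}/\Lambda_t)\ge\log(1+\chi_t/2)\ge\chi_t/3$. Also $\Lambda_2=\eta_1/2\ge1/(2\kappa)$ and $\Lambda_{T+1}\le\kappa T$. Telescoping gives

$$\mathbb E\sum_{t\text{ lucky}}\chi_t\le\frac{13}r\,\mathbb E\sum_{t\ge2\text{ mistake}}\chi_t\le\frac{39\log(2\kappa^2T)}r\le10^{-4}.$$

With probability at least $0.99$, the sum on the left is therefore at most $0.01$. In that case every lucky step $s$ has $\chi_s<1$, so $\lambda_s\le\eta_s=\chi_s\Lambda_s$. The total weight $V_t$ of lucky steps before time $t$ then satisfies

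$$V_t\le0.01\Lambda_t\qquad\text{for all }t\le T+1.\tag{A.8}$$

**Step 4: Each kick forces a larger repair.** Work on the events of Step 1 and (A.8), which hold together with probability at least $0.94$. Fix a calm time $t$. Consider a kick at time $\tau<t$ in cluster $j$, and let $\tau'\le t$ be the next calm time. Let $V_{(\tau,\tau')}$ be the lucky weight strictly between these times. We claim that

$$\sum_{\tau\le s<\tau'}\lambda_s\ge\tfrac52\lambda_\tau-25\varepsilon\Lambda_t-V_{(\tau,\tau')}.\tag{A.9}$$

This is trivial if $\lambda_\tau\le10\varepsilon\Lambda_t$, so assume the opposite.

By (A.6), the signed weight of cluster $j$ is at most $\varepsilon\Lambda_t$ in absolute value at both $\tau$ and $\tau'$. Hence the steps in $(\tau,\tau')$ *inside* cluster $j$ have total weight at least $\lambda_\tau-2\varepsilon\Lambda_t$, which exceeds $\lambda_\tau/2$.

Call $s\in(\tau,\tau')$ *early* if $\sum_{\tau<k<s}\lambda_k\le\lambda_\tau/2$. By the previous paragraph, the early steps have total weight greater than $\lambda_\tau/2$. At an early time $s$, split the sum in (A.5) into the kick, the later steps and the earlier steps. For the earlier steps, move each point to its cluster center and use (A.6) at time $\tau$. For every $\mathbf x\in X$, this gives

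$$\tilde y_\tau\Phi(\mathbf W_s;\mathbf x)\ge0.48\lambda_\tau-\tfrac14\lambda_\tau-\big(\tfrac\varepsilon2+2\theta_2+\theta_1\big)\Lambda_t\ge0.23\lambda_\tau-\varepsilon\Lambda_t>0.$$

So every early time is one-sided, and every early step inside cluster $j$ is lucky. The steps in $(\tau,\tau')$ *outside* cluster $j$ therefore have weight at least $\lambda_\tau/2-V_{(\tau,\tau')}$. Adding the kick, the inside weight and the outside weight proves (A.9).

The intervals $[\tau,\tau')$ of different kicks are disjoint, and there are at most $M$ kicks. Let $J$ be the total weight of the kicks before $t$. Summing (A.9) gives

$$\tfrac52J\le(1+25M\varepsilon)\Lambda_t+V_t\le1.0125\Lambda_t.$$

Every rare draw is a kick or is lucky. Hence

$$Q_t\le J+V_t\le0.42\Lambda_t\qquad\text{at every calm time }t.\tag{A.10}$$

An iterate that classified all of $X$ correctly would occur at a calm time, and (A.7) would contradict (A.10). This proves (a).

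**Step 5: Averaged iterates.** Let the schedule be deterministic and nonincreasing. Draw the signs $\epsilon_j$ independently and uniformly, which does not affect the law of the inputs. For large $C_1$, outside an additional event of probability $0.02$, the first $\min\{T,200\}$ draws are frequent and lie in distinct clusters. If $T\le200$, then $Q=0$ and (A.7) finishes the proof.

Otherwise, condition on $\mathbf W_1$ and on the sequence of drawn inputs. The first $200$ labels are independent and uniform, and $\mathbf W_s$ depends only on the earlier labels. So each of these steps is a mistake with conditional probability at least $1/2$. With probability at least $0.99$, at least $40$ of them are mistakes. Every kick $\tau$ then satisfies $\Lambda_\tau\ge20\eta_\tau\ge20\lambda_\tau$.

Now let $t$ be any time. If no kick precedes $t$, then $Q_t\le V_t\le0.01\Lambda_t$. Otherwise let $\tau$ be the last kick before $t$. By (A.8) and (A.10),

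$$Q_t\le Q_\tau+\lambda_\tau+V_t\le(0.42+0.05+0.01)\Lambda_t=0.48\Lambda_t.$$

This inequality passes to convex combinations. By (A.7), none of them classifies all of $X$ correctly. The total failure probability is at most $0.09$, so some fixed choice of signs proves (b). □

*Proof of Corollary 8.* For the upper bound, use Theorem 5 with $\eta=1$. We always have $F(\mathbf W_t)\le T+1$ for this step size, so the failure event contributes $O(1/n)$ to the expectation. For the lower bound, Lemma 1(b) and the condition on $\gamma$ give $D(\gamma)\ge C$, while Definition 3 gives $D(\gamma)\le2\gamma^{-2}\le2n$. Apply Theorem 6 to the learner that outputs a uniformly random iterate, apply Theorem 7(a), and take the larger bound. The statement for the sphere follows from Lemma 1(c). □

## B Future Directions

Theorem 7 concerns single-example updates whose step size is chosen before the example is drawn, at widths that keep the network in the kernel regime. It does not cover momentum, mini-batches, random reshuffling or narrow networks that learn features. Whether any of these needs fewer passes remains open. We have also not optimized the logarithmic factors. Finally, Corollary 9 outputs a small ensemble, and we do not know whether a single network can attain $\widetilde O(D(\gamma)/n)$ with $\widetilde O(n+\gamma^{-2})$ stochastic gradient steps and example evaluations.
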